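# Exact growth rate of the revenue loss in pricing a perishable lot from a single realization of a non-homogeneous Poisson process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lot of $n$ units is sold at posted prices during a fixed season. Demand is Poisson, and its intensity is an unknown function of time multiplied by an unknown function of price. The seller observes the sales and one earlier realization with the same time profile and $m$ points on average. We assume that the lot is scarce, that the demand curve is smooth and strictly decreasing, and that the revenue rate is strictly concave. For positive time profiles of Hölder smoothness $\beta$, we prove that as $\min(n,m)\to\infty$ the minimax loss of revenue against the deterministic bound is asymptotic to
$$2\kappa\Big(\ln n+\frac nm\cdot\frac{\ln m}{2\beta+1}\Big),$$
where $\kappa$ measures the curvature of the revenue rate. With $\beta=0$ the formula covers arbitrary profiles. One policy, based on one-sided kernel estimators, attains this loss for all $\beta$. If the demand curve and the scale of the earlier realization are known, the minimax loss is asymptotically half as large.

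## 1. Introduction and problem statement

Non-homogeneous Poisson processes are a standard model of demand for goods that must be sold before a deadline, such as food, seasonal clothes and airline seats [1, 2]. The seller steers the flow of purchases through the price, and needs to know how the customers are spread over the season.

Kitaeva, Kolupaev, Stepanova and Zhukovskiy [3] estimate this profile from one realization by the Parzen–Rosenblatt method and study the mean-square error at interior points. Their motive is pricing a lot so that nothing is left over [4], and they regard knowledge of the intensity up to a multiplicative constant as adequate for that task. They do not evaluate the resulting revenue. We determine how much revenue must be lost when the profile is learned from one realization, and what the missing constant costs.

For known demand, a fixed price loses $O(\sqrt n)$ against the deterministic bound [1], re-solving loses $O(\ln n)$ [5], and the logarithmic order is sharp [6]. For an unknown stationary demand curve and a lot that need not be scarce, the minimax order is $\sqrt n$ up to logarithms [7, 8].

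Non-stationary allocation from one historical sample has been studied mainly when the value of each request is observed. Balseiro et al. [9] obtain regret $\sqrt n$ up to logarithms. Feng, Jiang and Wang [10] obtain $O(\ln^3 n)$, and Xu et al. [11] obtain $O(\ln^2 n)$, under regularity conditions. The last two papers are the closest to ours. They allow several resources, and [11] allows the values to drift, so their models are not special cases of ours. We treat one product and observe only sales. In this setting we reach the order $\ln n$ for a record of size $n$, and we find the exact constant and its dependence on smoothness.

Several ingredients are borrowed. The opening phase of our policy is the adaptive stochastic approximation of Lai and Robbins [12], who found its logarithmic cost in stationary regression. The closing phase is a form of re-solving [4, 5]. Boundary kernels go back to [13], and the choice of the widest acceptable window follows the idea of Lepskii [14]. The lower bound combines the integration by parts behind the van Trees inequality [15], used for pricing in [16], with a martingale penalty in the spirit of [17].

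Let the season be $[0,1]$, and let prices lie in a fixed interval $[p_-,p_+]\subset[0,\infty)$. While stock lasts, the number of sales $V(t)$ is a counting process with intensity $n\lambda(t)d(p(t))$. Unsold units are worthless.

Before the season the seller receives a *record*, an independent realization of a Poisson process with intensity $m\lambda(t)$. It may consist of last season's visits, or of its sales at one fixed price without a stock-out. A *policy* is a price process that is predictable with respect to the record, the sales and an independent randomization. Denote
$$\Lambda=\int_0^1\lambda(t)\,dt,\qquad S=\lambda/\Lambda,\qquad F(t)=\int_0^tS,\qquad D=\Lambda d .$$
The record has $m\Lambda$ points on average. By itself it gives the sales intensity only up to a multiplicative constant. We call the seller *calibrated* if $m$ and $d$ are known.

Put $r(x)=xD^{-1}(x)$ and $r(0)=0$. For $R>1$, let $\mathcal D(R)$ be the class of nonnegative $D\in C^3[p_-,p_+]$ such that $|D^{(i)}|\le R$ for $0\le i\le3$ and
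$$D'\le-\tfrac1R,\qquad D(p_-)\ge1+\tfrac1R,\qquad D(p_+)\le1-\tfrac1R,\qquad r''\le-\tfrac1R,\qquad r'(1)\ge\tfrac1R .$$
The last condition says that the lot is scarce, so that it pays to sell all of it. Define the clearing price $p^*$ by $D(p^*)=1$, and put
$$b=-D'(p^*),\qquad \kappa=-r''(1)/2 .$$

For $\beta>0$, let $\|f\|_\beta$ be the largest of $\sup|f^{(i)}|$, $0\le i\le i_\beta=\lceil\beta\rceil-1$, and the Hölder constant of order $\beta-i_\beta$ of $f^{(i_\beta)}$. Put $\|f\|_0=\sup|f|$. These norms increase with $\beta$. For $\beta>0$, let $\mathcal S(\beta,R)$ consist of the densities with $S\ge1/R$ and $\|S\|_\beta\le R$. Let $\mathcal S(0,R)$ consist of all densities on $[0,1]$.

The *loss* of a policy is $L=np^*-E\int p\,dV$. Put $x(t)=D(p(t))$ while stock lasts and $x(t)=0$ afterwards. Let
$$X(t)=V(t)-n\int_0^tSx,\qquad g(x)=r(1)+r'(1)(x-1)-r(x).$$
Since $X$ is a martingale,
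$$L=nE\int_0^1S\,g(x)\,dt+r'(1)\,E\big(n-V(1)\big).\tag{1}$$
Below, $c$ and $C$ are positive constants that depend only on $R$ and $p_\pm$. Taylor's formula and $g(0)=1/b$ give, for all attainable $x$,
$$g(x)\ge c(x-1)^2,\qquad |g(x)-\kappa(x-1)^2|\le C|x-1|^3.\tag{2}$$
In particular, $L\ge0$. Our results are expressed through
$$\Psi_\beta(n,m)=\ln n+\frac nm\cdot\frac{\ln m}{2\beta+1}.$$
We show that the minimax loss is asymptotic to $2\kappa\Psi_\beta(n,m\Lambda)$ in general, and to $\kappa\Psi_\beta(n,m\Lambda)$ for a calibrated seller.

We often use Bernstein's inequality [18]. If a martingale $Z$ starts at zero, has jumps of size at most $a$, and has predictable variation at most $v$, then
$$P(|Z|\ge y)\le2\exp\{-y^2/(2v+2ay/3)\}.\tag{3}$$

## 2. The kernel estimator and the attainable loss

**Theorem 1 (the attainable loss).** *(a) There is a policy, depending only on $n$ and $p_\pm$, such that for all $R>1$ and $\beta\ge0$*
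$$L\le(2\kappa+o(1))\,\Psi_\beta(n,m\Lambda)\qquad\text{as }\min(n,m\Lambda)\to\infty,$$
*uniformly over $S\in\mathcal S(\beta,R)$ and $D\in\mathcal D(R)$.*

*(b) A calibrated seller has a policy, also independent of $\beta$ and $R$, for which the same holds with $\kappa$ in place of $2\kappa$.*

*In both cases the expected number of unsold units is $o(\Psi_\beta(n,m\Lambda))$.*

No relation between $n$ and $m$ is required.

**Proof.** Fix $R$ and a small $\delta>0$ with $1/\delta$ an integer. How small $\delta$ must be depends only on $R$ and $p_\pm$. Both parameters are removed in Step 6.

Until then we condition on the size $M$ of the record, so that its points are independent with density $S$. Put
$$N=\min(n,M),\qquad \ell=\ln N,\qquad A=\ell^{1/10}.$$
The symbols $O$ and $o$ refer to $N\to\infty$. They may depend on $R,p_\pm,\delta$, and are uniform in everything else. The constants $c$ and $C$ do not depend on $\delta$.

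*Step 1. The estimator.* Put
$$u_j=\tfrac12(1+\delta)^{j-J},\qquad \sigma_j=(u_j/N)^{1/2},\qquad 1\le j\le J,$$
where $J$ is the largest integer for which $Nu_1\ge\ell^{1/2}$. Then $\delta J\le(1+\delta)\ell$ and $A\sigma_j=o(u_j)$. For a sequence $(a_j)$ write
$$\|a\|^2=\sum_j\delta a_j^2/u_j ,$$
the sum being over the indices for which $a_j$ is defined.

We look for times $t_j$ with $F(t_j)\approx u_j$. Split the record at random into a pilot sample $(\tau_i)$ of size $M_0=M/\ln M+O(1)$ and two test samples of size $k/2$ each, where $k=M-M_0$. Let $G_1,G_2$ be the empirical distribution functions of the test samples, and let $G=(G_1+G_2)/2$.

Take a kernel $K\in C^1(\mathbb R)$ supported in $[0,1]$, with $\int K=1$ and $\int z^iK(z)\,dz=0$ for $1\le i\le1/\delta$. For $\gamma\in\{\delta,2\delta,\dots,1-\delta\}$ put
$$h=M^{-\gamma},\qquad \hat S_h(t)=\frac1{M_0h}\sum_iK\Big(\frac{\tau_i-t}h\Big),\qquad I_\gamma=\{j:u_j\le M^{-\gamma-\delta}\}.$$
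For $j\in I_\gamma$, let $t_j^\gamma$ be the first $t\le h$ with $\int_0^t\hat S_h=u_j$, or $h$ if there is none. *Accept* $\gamma$ if $|G(t_j^\gamma)-u_j|\le A\sigma_j$ for all $j\in I_\gamma$ and
$$T_\gamma=N\sum_{j\in I_\gamma}\frac\delta{u_j}\big(G_1(t_j^\gamma)-u_j\big)\big(G_2(t_j^\gamma)-u_j\big)\le\ell^{2/3}.$$
For the smallest accepted $\gamma$, if there is one, set $t_j=t_j^\gamma$ for $j\in I_\gamma$. For all other $j$, let $t_j$ be the $\lceil ku_j\rceil$-th smallest test point. In every case
$$|G(t_j)-u_j|\le A\sigma_j.\tag{4}$$

Define $s_j$, $j<J$, by the same construction in reversed time, and put $s_J=t_J$. By (4), for large $N$,
$$t_1<\dots<t_J=s_J<\dots<s_1.$$
Denote the errors by $\eta_j=F(t_j)-u_j$ and $\eta_j'=1-F(s_j)-u_j$. Let $\Omega_0$ be the event that $|\eta_j|,|\eta'_j|\le2A\sigma_j$ for all $j$.

**Lemma 1 (the mean-square error).** *For $z\ge2A$ we have $P(|\eta_j|>z\sigma_j)\le2e^{-cz}$. For large $N$, all $\beta\ge0$ and all $S\in\mathcal S(\beta,R)$,*
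$$E\big[\|\eta\|^2;\Omega_0\big]\le\frac{\ln M}{(2\beta+1)M}+C\delta\frac\ell N .$$
*The same bounds hold for $\eta'$.*

*Proof.* Suppose that $F(t_j)>q=u_j+z\sigma_j$. By (4), at most $k(q-z\sigma_j/2)$ test points satisfy $F(\tau)\le q$. Their number is binomial with mean $kq\le k(1+z)u_j$, and $k\ge N/2$. Thus (3) gives the first bound. The other tail is treated in the same way.

Condition on the pilot sample. Put $e_j^\gamma=F(t_j^\gamma)-u_j$ for $j\in I_\gamma$, and $B_\gamma=N\|e^\gamma\|^2$. Call $\gamma$ *tame* if $e_j^\gamma\le u_j$ for all $j\in I_\gamma$. On $\Omega_0$ the selected $\gamma$ is tame.

For tame $\gamma$, the statistic $T_\gamma$ is the scalar product of two independent vectors with a common mean of squared length $B_\gamma$. Their covariance matrix has entries between $0$ and $8\delta(1+\delta)^{-|i-j|/2}$, so its operator norm is bounded. Therefore
$$ET_\gamma=B_\gamma,\qquad \operatorname{Var}T_\gamma=O(B_\gamma+\ell).$$
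By Chebyshev's inequality, a tame $\gamma$ with $B_\gamma>2\ell^{2/3}$ is accepted with probability $O(\ell^{-1/3})$.

If $B_\gamma\le1$, then $|e_j^\gamma|\le\sigma_j/\sqrt\delta$, and $\gamma$ is tame. By Chebyshev's inequality and (3), such a $\gamma$ is rejected with probability $O(\ell^{-1/3})$.

Let $\gamma_*$ be the smallest multiple of $\delta$ that is at least $1/(2\beta+1)$. If $\gamma_*=1$, put $I_{\gamma_*}=\emptyset$. Otherwise let $h=M^{-\gamma_*}$ and $Z=\sup_{[0,h]}|\hat S_h-S|$.

The density $S$ has smoothness at least $(1/\gamma_*-1)/2$, so the squared bias of $\hat S_h$ is $O(1/(Mh))$. For $f=\hat S_h-E\hat S_h$ we have
$$Ef(0)^2=O\big(1/(M_0h)\big),\qquad Ef'(t)^2=O\big(1/(M_0h^3)\big),\qquad \sup_{[0,h]}f^2\le2f(0)^2+2h\int_0^hf'^2 .$$
Hence $EZ^2=O(1/(M_0h))$. With probability $1-O(\ell^{-1/3})$ we therefore have $Z^2\le M^{\delta/2}/(Mh)=o(1)$.

On this event $\hat S_h\ge1/(2R)$ on $[0,h]$. All levels $u_j$, $j\in I_{\gamma_*}$, are then reached, and $|e_j^{\gamma_*}|\le2RZu_j$. Consequently $B_{\gamma_*}\le CNZ^2hM^{-\delta}\le1$.

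So, outside an event of probability $O(\ell^{-1/3})$, on $\Omega_0$
$$\|\eta\|^2\le\frac{2\ell^{2/3}}N+\sum_{j\notin I_{\gamma_*}}\frac\delta{u_j}\big(U_{(\lceil ku_j\rceil)}-u_j\big)^2,$$
where $U_{(i)}$ are the order statistics of $k$ uniform variables. We have $E(U_{(\lceil ku\rceil)}-u)^2\le u/k+2/k^2$, and the sum has at most $1+(\gamma_*+\delta)\ln M/\ln(1+\delta)$ terms. Since $k\sim M$ and $(\ln M)/M\le\ell/N$, this gives the stated bound.

The exceptional event adds only $O(\ell^{-1/3}A^2\ell/N)=o(\ell/N)$. The bounds for $\eta'$ follow by symmetry and from $\eta_J'=-\eta_J$. The lemma is proved.

*Step 2. The policy.* Put
$$j_0=1/\delta+2,\qquad \omega=u_{j_0}=O(\ell^{1/2}/N),\qquad w_j=(\omega/u_j)^{1/2}.$$
Let $\Pi$ be the projection onto $[p_-,p_+]$. On $(t_j,t_{j+1}]$ the seller posts a price $p_j$ and computes
$$y_j=\frac{V(t_{j+1})-V(t_j)}{n\delta u_j}.$$
Before $t_1$ and after $s_{j_0}$ the price is $p_-$.

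* **Trial.** For $j<j_0$ take $p_j=p_-+(j-1)\delta(p_+-p_-)$. Let $i$ be the first index in $[2,j_0-1]$ with $y_i<1$, or $j_0-1$ if there is none. Put $p_{j_0}=p_i$. Let $\hat b$ be $(y_{i-1}-y_i)/(p_i-p_{i-1})$, truncated to $[1/R,R]$. Define $\psi_j(v)=v/\hat b$ for $|v|\le w_j$, and $\psi_j(v)=Rv$ otherwise.
* **Opening.** For $j_0\le j<J$ take $p_{j+1}=\Pi\big(p_j+\frac\delta{1+\delta}\psi_j(y_j-1)\big)$.
* **Closing.** Put $v_j=(n-V(s_j))/(nu_j)-1$. For $j=J,\dots,j_0+1$, post $p_j'=\Pi(p_J-\psi_j(v_j))$ on $(s_j,s_{j-1}]$.

The second branch of $\psi_j$ protects against a bad estimate $\hat b$.

For the analysis we let purchases continue after the lot is exhausted, so that $x(t)=D(p(t))$ throughout. The actual sales are the first $n$ purchases, and each excess purchase brings at most $p_+$. Since $0<r'(1)\le p_+$, the computation behind (1) gives
$$L\le nEY,\qquad Y=\int_0^1Sg(x)\,dt+p_+\Big|\frac{V(1)}n-1\Big|.\tag{5}$$

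*Step 3. The basic equations.* Put
$$W_j=\eta_j+\frac{X(t_j)}n,\qquad W_j'=\eta_j'+\frac{X(1)-X(s_j)}n,$$
$$f_j=(D(p_j)-1)\frac{F(t_{j+1})-F(t_j)}{\delta u_j},\qquad f_j'=(D(p_j')-1)\frac{F(s_{j-1})-F(s_j)}{\delta u_{j-1}}.$$
Counting the sales in each period gives
$$\delta u_j(y_j-1)=\delta u_jf_j+W_{j+1}-W_j,\tag{6}$$
$$u_{j-1}v_{j-1}-W_{j-1}'=u_jv_j-W_j'-\delta u_{j-1}f_j',\tag{7}$$
$$u_Jv_J=-W_J-\int_0^{t_J}S(x-1)\,dt.\tag{8}$$

Let $\Omega(z)$ be the event that, for all $j$, the four quantities $|\eta_j|$, $|\eta_j'|$, $|X(t_j)|/n$ and $|X(1)-X(s_j)|/n$ are at most $z\sigma_j$.

Given a record with $|\eta_j|,|\eta_j'|\le z\sigma_j$, the times $t_j,s_j$ are deterministic. Both $X(t_j)$ and $X(1)-X(s_j)$ then have predictable variation at most $nR(1+z)u_j$. So (3) and Lemma 1 give
$$P(\Omega(z)^c)=O(\ell e^{-cz}),\qquad z\ge2A.\tag{9}$$
For $z=2A$ the same bound holds conditionally on any record in $\Omega_0$.

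Note that $\sigma_j/u_j\le\ell^{-1/4}w_j$. Hence on $\Omega(z)$ the fractions in $f_j$ and $f_j'$ are $1+O(z\ell^{-1/4}w_j)$, and
$$y_j=D(p_j)+O(z\ell^{-1/4}w_j),\qquad v_{j-1}=(1+\delta)v_j-\delta\big(D(p_j')-1\big)+O(z\ell^{-1/4}w_j).\tag{10}$$

*Step 4. Two pathwise bounds.*

**Lemma 2 (a rough bound).** *On $\Omega(\ell^2)$ we have $Y=O(\ell^8/N)$.*

*Proof.* Whatever $\hat b$ is, $|\psi_j(v)-Rv|\le Rw_j$. Also $1\le R|D'|\le R^2\le1/\delta$. By (10),
$$|p_{j+1}-p^*|\le|p_j-p^*|/(1+\delta)+O(\ell^2w_j).$$
Since $w_{j+1}=(1+\delta)^{-1/2}w_j$ and $w_{j_0}=1$, it follows that $|p_j-p^*|=O(\ell^2w_j)$.

Call $j$ *large* if $Nu_j\ge\ell^8$. For large $j$ we have $\ell^2w_j=o(1)$, and the periods with index $j$ have $F$-mass $O(u_j)$. All other periods together have mass $O(\ell^8/N)$. So (8) gives $v_J=O(\ell^2w_J)$.

As long as the projection is inactive in the closing phase, $p_j'-p^*=-Rv_j+O(\ell^2w_j)$. Then (10) gives
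$$|v_{j-1}|\le|v_j|+O(\ell^2w_j).$$
Summing the geometric series yields $v_j=O(\ell^2w_j)$. This is $o(1)$ for large $j$, while $p^*$ is at distance at least $R^{-2}$ from $p_\pm$. By induction, the projection is inactive for all large $j$.

By (2), each of the $O(\ell)$ periods with a large index adds $O(u_j\ell^4w_j^2)=O(\ell^5/N)$ to $Y$. The other periods add $O(\ell^8/N)$. Finally, for the smallest large $j$,
$$|V(1)/n-1|\le u_j|1+v_j|+R(1-F(s_j))+\ell^2\sigma_j=O(\ell^8/N).\tag{11}$$
The lemma is proved.

**Lemma 3 (a sharp bound).** *On $\Omega(2A)$, for large $N$, we have $|x-1|\le C\delta$ on $(t_{j_0},s_{j_0}]$, $|V(1)/n-1|=O(\omega)$, and*
$$\int_0^{t_J}Sg(x)\le(1+C\delta)\kappa\|W\|^2+O(\omega),\qquad\int_{t_J}^1Sg(x)\le(1+C\delta)\kappa\|W'\|^2+O(\omega).$$

*Proof.* The remainders in (10) are now $o(w_j)$. In the trial $y_j=D(p_j)+o(1)$, so $|p_{j_0}-p^*|\le C_1\delta$ and $|\hat b-b|\le C\delta$. Consequently, for prices within $C\delta$ of $p^*$,
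$$D(p)-1=(1+\epsilon)\,\hat b\,(p^*-p),\qquad|\epsilon|\le C\delta.\tag{12}$$

Consider the opening. If $|p_j-p^*|\le C_1\delta w_j$, then $|y_j-1|\le w_j$, so the first branch of $\psi_j$ is used. Before projection, the next price is within
$$(1-\delta+C\delta^2)|p_j-p^*|+o(w_j)\le C_1\delta w_{j+1}$$
of $p^*$. By induction, $|p_j-p^*|\le C_1\delta w_j$ for all $j\ge j_0$, and the projection is never active.

Put $e_j=\hat b(p^*-p_j)$. Then $e_{j+1}=e_j-\frac\delta{1+\delta}(y_j-1)$, and (6) gives
$$u_je_j=-W_j+(\omega e_{j_0}+W_{j_0})+\delta\sum_{j_0\le i<j}u_i(e_i-f_i),\qquad|e_i-f_i|\le C\delta|e_i| .$$
The constant term is $O(\omega)$, so its norm is $O(\omega^{1/2})$. By Young's convolution inequality, the operator $a\mapsto\delta\sum_{i<j}a_i$ has norm at most $\delta\sum_{i\ge1}(1+\delta)^{-i/2}\le3$. Hence
$$\|ue\|\le\|W\|+O(\omega^{1/2})+C\delta\|ue\| ,$$
and so $\|ue\|^2\le(1+C\delta)\|W\|^2+O(\omega)$. Together with (2), (12) and $F(t_{j_0})=O(\omega)$, this proves the first integral bound.

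Consider the closing. We have $\sum_j\delta u_jw_j\le Cw_J$. So (8) gives $|v_J|\le C_2\delta w_J$, where we may take $C_2\ge12RC_1$.

If $|v_j|\le C_2\delta w_j$, the first branch is used and the projection is inactive. Then $D(p_j')-1=(1+\epsilon)(v_j+e_J)$ by (12), and (10) gives
$$|v_{j-1}|\le(1+C\delta^2)|v_j|+2\delta|e_J|+o(w_j)\le C_2\delta w_{j-1}.$$
Here we used $|e_J|\le RC_1\delta w_j$ and $w_{j-1}\ge(1+\delta/3)w_j$. Thus $|v_j|\le C_2\delta w_j$ for all $j\ge j_0$. This proves the bound on $x$. Arguing as in (11) with $j=j_0$ proves the bound on $V(1)$.

Write $f_j'=v_j+\varepsilon_j$, where $|\varepsilon_j|\le C\delta|v_j|+2|e_J|$. Put $a_j=u_jv_j-W_j'$. By (7),
$$a_{j-1}=u_{j-1}v_j-W_j'-\delta u_{j-1}\varepsilon_j .$$
Expanding the squares gives the identity
$$\delta u_{j-1}v_j^2=\frac{\delta W_j'^2}{u_j}+\frac{a_j^2}{u_j}-\frac{a_{j-1}^2}{u_{j-1}}-2\delta\varepsilon_j(u_{j-1}v_j-W_j')+\delta^2u_{j-1}\varepsilon_j^2 .$$
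Sum it over $j_0<j\le J$. With the norms of $uv$ and $u\varepsilon$ taken over this range,
$$\frac{\|uv\|^2}{1+\delta}\le\|W'\|^2+2a_J^2+2\|u\varepsilon\|\big(\|uv\|+\|W'\|\big)+\delta\|u\varepsilon\|^2 .$$
Now $\|u\varepsilon\|\le C\delta\|uv\|+C|e_J|$ and $a_J^2+e_J^2=O(\omega)$. Therefore $\|uv\|^2\le(1+C\delta)\|W'\|^2+O(\omega)$. The second integral bound follows from (2) and (12). The lemma is proved.

*Step 5. Expectations.* Fix a record in $\Omega_0$. Then
$$E[W_j^2\mid\text{record}]=\eta_j^2+\frac1nE\Big[\int_0^{t_j}Sx\ \Big|\ \text{record}\Big]\le\eta_j^2+\frac{(1+C\delta)u_j+O(\omega)}n .$$
For the inequality we used Lemma 3, the bound $x\le R$, and the conditional form of (9). The same holds for $W_j'$. Summing over $j$ and applying Lemma 1, we get
$$nE\big[\|W\|^2;\Omega_0\big]\le\Psi_\beta(n,M)+C\delta\,n\ell/N,$$
and likewise for $W'$. Only the indices $j\ge j_0$ enter the proof of Lemma 3, so here and in Lemma 3 the norms of $W$ and $W'$ are taken over that range.

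By Lemma 2 and (9), the event $\Omega(\ell^2)\setminus\Omega(2A)$ adds $O(\ell^9e^{-cA}/N)=o(1/N)$ to $EY$. Since $EY^2\le C$, the event $\Omega(\ell^2)^c$ adds $O(\ell^{1/2}e^{-c\ell^2})=o(1/N)$. By (5), for $N\ge N_0(R,\delta)$, the loss given $M$ is at most
$$2\kappa\Psi_\beta(n,M)+C\delta\,n\ell/N.\tag{13}$$
The same estimates show that the expected leftover is $O(n\omega)\le\delta n\ell/N$.

A calibrated seller omits the trial and the opening, and puts $\hat D=(M/m)d$. The price $p_J$ minimizes $|\hat D-1|$, and $\hat b$ is $-\hat D'(p_J)$ truncated to $[1/R,R]$. The seller posts $p_J$ until $t_J$ and then follows the closing rule. Let $\Delta=\sqrt N\,|M/(m\Lambda)-1|$.

Suppose that $\Delta\le A$. Then $p_J-p^*=O(A/\sqrt N)=o(w_J)$ and $\hat b=b+o(1)$. By (8), $v_J=o(w_J)$ on $\Omega(2A)$. The first half of the season adds only $O(A^2/N)$ to $Y$, and the analysis of the closing applies unchanged. So (13) holds with $\kappa$ in place of $2\kappa$, and so does the bound on the leftover.

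If only $\Delta\le\ell^2$, the proof of Lemma 2 still applies. The conditional loss and leftover are then at most $n\ell^9/N$ for $N\ge N_0(R,\delta)$.

*Step 6. Removing the parameters.* Take $R_i=i$, and take $\delta_i$ so small that the product $C\delta$ in (13) is at most $1/i$. Choose $N_i\uparrow\infty$ with $N_i\ge N_0(R_i,\delta_i)$, and use the parameters $(R_i,\delta_i)$ when $N_i\le N<N_{i+1}$. For smaller $N$ use any fixed price.

The classes increase with $R$. So for each fixed $R$ the remainder in (13) becomes $o(n\ell/N)$. This is $o(\Psi_\beta(n,M))$, because $\Psi_\beta(n,M)\ge n\ell/((2\beta+1)N)$.

Finally, let $\bar N=\min(n,m\Lambda)$. The number $M$ is Poisson, so for $z\ge1$
$$P\big(|M/(m\Lambda)-1|>z\bar N^{-1/2}\big)\le2e^{-cz}.$$
Take $z=(\ln\bar N)^{3/2}$. The loss never exceeds $np_+$, so the exceptional values of $M$ add $o(n/\bar N)$. For the other values, $\Psi_\beta(n,M)\sim\Psi_\beta(n,m\Lambda)$ and $\Delta\le\ell^2$. This proves (a).

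Taking $z=(\ln\bar N)^{1/20}$ shows that the values with $A<\Delta\le\ell^2$ also add $o(n/\bar N)$, which proves (b). The leftover is treated in the same way. The theorem is proved.

## 3. The lower bound for the loss

The next theorem shows that both constants are optimal, even in an arbitrarily small neighbourhood of a given model.

**Theorem 2 (the unavoidable loss).** *Fix $\beta\ge0$, a density $S_0$ with bounded logarithm, and $d_0\in\mathcal D(R)$ with curvature constant $\kappa_0$. Let $\rho>0$ be fixed and sufficiently small, and let $\mathcal N=\{\lambda:\|\lambda/S_0-1\|_\beta\le\rho\}$. Policies may depend on $n,m,\beta,\rho,S_0,d_0$. As $\min(n,m)\to\infty$, uniformly over policies:*

*(a) the supremum of $L/(\kappa\Psi_\beta(n,m\Lambda))$ over $\lambda\in\mathcal N$ and $d=e^\vartheta d_0$, $|\vartheta|\le\rho$, is at least $2-o(1)$;*

*(b) its supremum over $\lambda\in\mathcal N$, with $d=d_0$, is at least $1-o(1)$.*

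*Moreover, (c) for $\lambda=S_0$ and $d=d_0$, every policy has $L\ge(\kappa_0-o(1))\ln n$ as $n\to\infty$.*

**Proof.** Now let $N=\min(n,m)$, $\ell=\ln N$ and $F_0(t)=\int_0^tS_0$. Fix $0<\gamma<1/(2\beta+1)$ and $0<\epsilon<1-\gamma$. The symbols $O$ and $o$ may depend on all fixed quantities, but not on the policy. Put
$$H=N^{-\gamma},\qquad a=H^\beta/\ell,\qquad h_0=N^{\epsilon-1},\qquad h_1=\ell H,\qquad h_2=1/\ell .$$
Then $h_0\ll h_1\ll h_2$ and $a^{-2}=o(NH)$. We shall show that the opening and the closing each cost at least $\kappa_0\Xi-o(n\ell/N)$, where
$$\Xi=(1-\epsilon+\gamma n/m)\,\ell .$$

*Step 1. The prior.* Take a smooth $\phi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Put $\phi_k(t)=\phi(t/H-k)$ for $0\le k\le\lceil1/H\rceil$. Let $\xi,\xi_0,\xi_1,\dots$ be independent with density $q(u)\propto\exp(-1/(1-u^2))$ on $(-1,1)$. Set
$$\theta_k=a\xi_k,\qquad\lambda=S_0\exp\sum_k\theta_k\phi_k,\qquad d=e^\vartheta d_0,$$
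with $\vartheta=\xi/\ell$ in (a) and $\vartheta=0$ in (b).

We have $\|\sum_k\theta_k\phi_k\|_\beta=O(1/\ell)$, so $\lambda\in\mathcal N$ for large $N$. Uniformly over the prior, $\Lambda$, $S/S_0$ and $\kappa/\kappa_0$ tend to one, and $D\in\mathcal D(2R)$.

From now on $E$ includes the prior, and the filtration contains the parameters and the record at time zero. We may assume that the average loss is at most $4\kappa_0n\ell/N$, since otherwise there is nothing to prove. Then (1) and (2) give $E\int(x-1)^2dt=O(\ell/N)$. By the Cauchy–Schwarz inequality,
$$E\int_{h_0}^{1-h_0}\frac{|x-1|}{t(1-t)}\,dt=o(1),\qquad E\int_0^tSx=(1+o(1))F_0(t)\quad(t\ge h_0).\tag{14}$$

For all attainable $x$ and all real $y$,
$$g(x)\ge2\kappa_0y(x-1)-(1+o(1))\kappa_0y^2-C|y|^3.\tag{15}$$
Indeed, if $|x-1|>2\kappa_0|y|/c$, this follows from the first bound in (2). Otherwise $|x-1|\le C|y|$, and it follows from the second bound together with $(x-1)^2\ge2y(x-1)-y^2$.

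Let $\mathcal R$ be the counting measure of the record minus $m\lambda(t)dt$. The variables $\zeta_k=(q'/q)(\xi_k)$ and $\zeta=(q'/q)(\xi)$ are centred and have all moments.

By the likelihood formula for counting processes [19], the log-likelihood of the observations up to time $t$ is, apart from terms free of the parameters,
$$\sum_{\tau\in\text{record}}\ln\lambda(\tau)-m\Lambda+\int_0^t(\ln\lambda+\vartheta)\,dV-n\int_0^tSx\,ds .$$
The derivatives of the logarithm of the joint density with respect to $\theta_k$ and $\vartheta$ are therefore
$$U_k(t)=\frac{\zeta_k}a+\int\phi_k\,d\mathcal R+\int_0^t\phi_k\,dX,\qquad U(t)=\ell\zeta+X(t).$$
The prior terms, record terms and sales terms are mutually orthogonal.

Let $\Phi$ be a function of the parameters and the observations up to $t$, bounded together with its derivatives in the parameters. Since $q$ vanishes at $\pm1$, integration by parts gives
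$$E[U_k(t)\Phi]=-E\,\partial\Phi/\partial\theta_k,\qquad E[U(t)\Phi]=-E\,\partial\Phi/\partial\vartheta.\tag{16}$$
The derivatives are taken with the observations fixed, and the second identity is used only in (a). In particular, $\partial x/\partial\vartheta=x$ and $\partial x/\partial\theta_k=x\int\phi_kS$.

Higher moments of linear combinations of these scores are bounded below in the following way. We integrate (3) for the record and sales terms, and apply the Marcinkiewicz–Zygmund inequality to the prior terms.

*Step 2. The opening, in case (a).* Let $h_0\le t\le h_2$. Put $\alpha=0$ for $t<h_1$ and $\alpha=n/(n+m)$ for $t\ge h_1$. Let $\nu=\alpha^2m+(1-\alpha)^2n$. Then
$$1/\nu=1/n+\mathbf 1\{t\ge h_1\}/m .$$

The function $\chi=\sum_{k\le t/H+1}\phi_k$ equals one on $[0,t]$ and vanishes after $t+2H$. Consider
$$Z=U(t)-\alpha\sum_{k\le t/H+1}U_k(t)=\ell\zeta-\frac\alpha a\sum_{k\le t/H+1}\zeta_k-\alpha\int\chi\,d\mathcal R+(1-\alpha)X(t).$$
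By (16),
$$E[Z(x(t)-1)]=-E\Big[x(t)\Big(1-\alpha\int\chi S\Big)\Big]=-(1+o(1))\,Ex(t).$$
The prior terms of $Z$ have variance $O(\ell^2+\alpha^2t/(Ha^2))=o(\nu t)$. So (14) gives $EZ^2=(1+o(1))\nu F_0(t)$. Also $E|Z|^3=O((\nu t)^{3/2})$.

Apply (15) with $y=-Z/(\nu F_0(t))$. Since $\nu\ge N/2$, we obtain
$$Eg(x(t))\ge\frac{\kappa_0}{\nu F_0(t)}\Big((2+o(1))Ex(t)-1-o(1)\Big)-O\big((Nt)^{-3/2}\big).$$
Multiply by $nS_0$ and integrate. Using (14), $\ln(h_2/h_0)\sim(1-\epsilon)\ell$ and $\ln(h_2/h_1)\sim\gamma\ell$, we get
$$nE\int_{h_0}^{h_2}Sg(x)\,dt\ge\kappa_0\Xi-o(n\ell/N).\tag{17}$$

*Step 3. The closing, in both cases.* Put $\bar F=1-F_0$, $Q=n-V(1)\ge0$ and $\tau_k=(k-1)H$. The function $\phi_k$ is supported in $[\tau_k,\tau_k+2H]$. Let $\mathcal K=\{k:h_1\le1-\tau_k\le h_2\}$.

Define $y=y_1+y_2$, where both terms vanish before $1-h_2$ and afterwards
$$y_1(t)=-\frac1n\int_{1-h_2}^{t\wedge(1-h_0)}\frac{dX}{\bar F},\qquad y_2(t)=\frac1m\sum_{k\in\mathcal K,\ \tau_k\le t}\frac{U_k(0)}{\bar F(\tau_k)} .$$
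Let
$$\Gamma(t)=n\int_0^tS(x-1)=V(t)-X(t)-nF(t),\qquad\text{so that}\quad\Gamma(1)=-Q-X(1).$$

The process $y_1$ is a martingale, so $E\int y_1\,d\Gamma=E[y_1(1)\Gamma(1)]$. By (14),
$$E\int y_1\,d\Gamma+E[y_1(1)Q]=E\int_{1-h_2}^{1-h_0}\frac{Sx}{\bar F}\,dt=(1-\epsilon+o(1))\ell.\tag{18}$$

Next, $U_k(0)=U_k(\tau_k)$, and this variable is orthogonal to the increments of $X$. By (16), $E[U_k(0)V(\tau_k)]=0$.

In $F(\tau_k)=\Lambda^{-1}\int_0^{\tau_k}\lambda$, only $\Lambda$ depends on $\theta_k$. Hence (16) also gives
$$E[U_k(0)F(\tau_k)]=E\Big[F(\tau_k)\int\phi_kS\Big]=(1+o(1))\int\phi_kS_0 .$$
It follows that
$$E\big[U_k(0)(\Gamma(1)-\Gamma(\tau_k))\big]=-E[U_k(0)Q]+(1+o(1))\,n\int\phi_kS_0 .$$
On the support of $\phi_k$ we have $\bar F\sim\bar F(\tau_k)$, because $H=o(h_1)$. Summing over $k\in\mathcal K$, we obtain
$$E\int y_2\,d\Gamma+E[y_2(1)Q]=(\gamma+o(1))\,\frac nm\,\ell.\tag{19}$$

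We now bound the moments of $y$. The variables $y_1(t)$ and $y_2(t)$ are orthogonal. By Fubini's theorem, $n\int S_0\,Ey_1^2\,dt$ equals the middle term of (18).

Put $t'=t\wedge(1-h_1)$. Separating the record terms and the prior terms of $y_2$, we have
$$Ey_2(t)^2\le\frac{1+o(1)}m\int_0^{t'+2H}\frac{S_0}{\bar F^2}\,ds+O\Big(\frac1{m^2a^2H(1-t')}\Big)\le\frac{1+o(1)}{m\bar F(t')} .$$
Therefore
$$nE\int Sy^2\,dt\le\Xi+o(n\ell/N).\tag{20}$$
Moreover, for every fixed $i\ge2$,
$$E|y(t)|^i=O\big((N\max(1-t,h_0))^{-i/2}\big).$$
In particular, $n\int E|y|^3dt=O(n/N)$.

Multiply (15) by $nS$, integrate over $[1-h_2,1]$, and use (18)–(20). This gives
$$nE\int_{1-h_2}^1Sg(x)\,dt+E[r'(1)Q]\ge\kappa_0\Xi-o(n\ell/N)+E\big[(r'(1)-2\kappa_0y(1))Q\big].\tag{21}$$
Since $0\le Q\le n$ and $r'(1)\ge1/(2R)$, the last term is at least $-O(nE|y(1)|^i)$ for every fixed $i$. Taking $i\ge2/\epsilon$ makes this $-O(n/N)$.

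*Step 4. Combining the bounds.* By (1), (17) and (21), the average loss is at least $2\kappa_0\Xi-o(n\ell/N)$ in (a), and at least $\kappa_0\Xi-o(n\ell/N)$ in (b). Let $\epsilon\downarrow0$ and $\gamma\uparrow1/(2\beta+1)$. Since
$$\Big(1+\frac n{(2\beta+1)m}\Big)\ell=\Psi_\beta(n,m)-O(n/N),\qquad\Psi_\beta(n,m)\ge\frac{n\ell}{(2\beta+1)N},$$
statements (a) and (b) follow. For (c), repeat Step 3 with no prior, $N=n$ and $y=y_1$. The theorem is proved.

For $S_0\equiv1$ and small $\rho$, the neighbourhoods in Theorem 2 lie inside the classes of Theorem 1 with constant $2R$. So the minimax value of $L/(\kappa\Psi_\beta(n,m\Lambda))$ tends to $2$ in general, and to $1$ for a calibrated seller.

A seller who knows both $\lambda$ and $d$ can simulate a record with $n^2$ points on average. By Theorems 1(b) and 2(c), the optimal loss of this seller is asymptotic to $\kappa\ln n$.

## 4. Example

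Let $D(p)=e^{-b(p-p^*)}$ with $p^*>1/b$. Then $r(x)=x(p^*-b^{-1}\ln x)$ and $\kappa=1/(2b)$. The loss $(\ln n)/(2b)$ of a fully informed seller agrees with the closed-form solution for exponential demand in [1].

Suppose that the record is as large as the lot on average, $m\Lambda=n$. The table gives the limit of the minimax loss divided by $\kappa\ln n$. The same limits hold for every demand curve in our classes.

| Known to the seller | Arbitrary profile | $\beta=1$ | $\beta=2$ |
|---|---|---|---|
| $\lambda$ and $d$ | 1 | 1 | 1 |
| $m$ and $d$ | 2 | 4/3 | 6/5 |
| $m$, and $d$ up to a multiplicative constant | 4 | 8/3 | 12/5 |
| none of $\lambda$, $m$, $d$ | 4 | 8/3 | 12/5 |

The second row is $1+1/(2\beta+1)$. For any fixed $\beta$, a calibrated seller asymptotically matches a fully informed one if and only if $m\Lambda/n\to\infty$.

## 5. Conclusion

For a scarce lot with regular, multiplicatively separable demand, one earlier realization of comparable size brings the loss within a constant factor of the loss under full information. Knowing the intensity only up to a multiplicative constant doubles the minimax loss to first order. Once that constant is unknown, ignorance of the entire demand curve costs nothing more to first order.

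The mean-square error studied in [3] enters the answer explicitly. For a record of size $m$, the optimal error is of order $m^{-2\beta/(2\beta+1)}$, and the term $(\ln m)/(2\beta+1)$ is the logarithm of $m$ times this rate. What matters for revenue is the error at the two ends of the season. The closing end always contributes $\kappa\Psi_\beta$, and the opening end contributes the same amount when the constant is unknown.

The results give the leading term only, and convergence to it may be slow. They do not cover lots that are not scarce, price sensitivity that changes during the season, or records whose time profile differs from the current one.

## References

[1] Gallego G and van Ryzin G 1994 Optimal dynamic pricing of inventories with stochastic demand over finite horizons *Manag. Sci.* 40 pp 999–1020

[2] Zhao W and Zheng Y-S 2000 Optimal dynamic pricing for perishable assets with nonhomogeneous demand *Manag. Sci.* 46 pp 375–88

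[3] Kitaeva A V, Kolupaev M V, Stepanova N V and Zhukovskiy O I *Convergence rate of mean-square error of kernel estimators of non-homogeneous Poisson process intensity function*

[4] Kitaeva A V, Stepanova N V and Zhukovskaya A O 2019 Zero ending inventory dynamic pricing model under stochastic demand, fixed lifetime product, and fixed order quantity *IFAC-PapersOnLine* 52 pp 2482–7

[5] Jasin S 2014 Reoptimization and self-adjusting price control for network revenue management *Oper. Res.* 62 pp 1168–78

[6] Wang Y and Wang H 2021 Constant regret re-solving heuristics for price-based revenue management arXiv:2009.02861

[7] Besbes O and Zeevi A 2009 Dynamic pricing without knowing the demand function: risk bounds and near-optimal algorithms *Oper. Res.* 57 pp 1407–20

[8] Wang Z, Deng S and Ye Y 2014 Close the gaps: a learning-while-doing algorithm for single-product revenue management problems *Oper. Res.* 62 pp 318–31

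[9] Balseiro S R, Kumar R, Mirrokni V, Sivan B and Wang D 2023 Robust budget pacing with a single sample arXiv:2302.02006

[10] Feng Y, Jiang J and Wang Y 2026 Non-stationary online resource allocation: learning from a single sample arXiv:2602.18114

[11] Xu H, Shen O, Glynn P, Ye Y and Jaillet P 2026 A single-sample polylogarithmic regret bound for nonstationary online linear programming arXiv:2603.14673

[12] Lai T L and Robbins H 1979 Adaptive design and stochastic approximation *Ann. Stat.* 7 pp 1196–221

[13] Gasser T and Müller H-G 1979 Kernel estimation of regression functions *Smoothing Techniques for Curve Estimation* (Berlin: Springer) pp 23–68

[14] Lepskii O V 1990 On a problem of adaptive estimation in Gaussian white noise *Theory Prob. Appl.* 35 pp 454–66

[15] Gill R D and Levit B Y 1995 Applications of the van Trees inequality: a Bayesian Cramér–Rao bound *Bernoulli* 1 pp 59–79

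[16] Keskin N B and Zeevi A 2014 Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies *Oper. Res.* 62 pp 1142–67

[17] Brown D B, Smith J E and Sun P 2010 Information relaxations and duality in stochastic dynamic programs *Oper. Res.* 58 pp 785–801

[18] Shorack G R and Wellner J A 1986 *Empirical Processes with Applications to Statistics* (New York: Wiley) Appendix B

[19] Brémaud P 1981 *Point Processes and Queues: Martingale Dynamics* (New York: Springer) chapter VI
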